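# Polynomial Sample Complexity for $\Gamma$-calibration of Every Continuous Elicitable Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a full probabilistic forecast over $n$ classes is prohibitively expensive. One remedy is to calibrate only a $d$-dimensional elicitable property of the outcome distribution. Finocchiaro, Ganson and Khurana extend this remedy to discrete decisions through Lipschitz properties, and they anticipate a sample complexity of $\epsilon^{-(d+2)}$. Known guarantees of this kind need a well-behaved identification function, which continuity and elicitability do not supply.

We prove that every continuous elicitable property in $\mathbb R^d$ can be multicalibrated with $(n/\epsilon)^{O(d)}$ samples, or in as many online rounds. The proof rests on a covering theorem: $(n/\epsilon)^{O(d)}$ level sets always suffice to come within $\epsilon$ of every distribution. For fixed $n$ and $d$ we obtain the optimal rate $\widetilde O(\epsilon^{-(d+2)})$. The dependence on $n$ cannot be removed: for every $d\ge2$, some $1$-Lipschitz elicitable property requires $\Omega((n/2d)^{\lfloor d/2\rfloor})$ samples. In contrast, the calibration error of a Lipschitz elicitable property can be estimated at a rate independent of $n$.

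## 1 Introduction

A predictor is *calibrated* if outcomes agree with its predictions after conditioning on those predictions. It is *multicalibrated* if this remains true within each of a family of groups [11]. With $n$ classes, both goals are costly. Discretizing the simplex produces exponentially many bins in $n$. Recent online calibration algorithms avoid discretization, but their guarantees are exponential in the inverse accuracy [8, 9]; the bound of Fishelson and Mohri [10] is $n^{O(1/\epsilon)}$ rounds.

A decision maker seldom needs the whole distribution. In $\Gamma$-calibration [2, 3, 4], the model predicts only a property $\Gamma(p)\in\mathbb R^d$. Finocchiaro, Ganson and Khurana [1] apply this idea to a discrete task $\gamma$ by finding a Lipschitz elicitable $\Gamma$ that can be post-processed into $\gamma$. The least possible $d$ is the *Lipschitz elicitation complexity* of $\gamma$. Their reason for studying it is that $d$ should replace $n$ in the cost of calibration. In particular, they suggest that the results of Collina et al. [5] extend to give a sample complexity of $\epsilon^{-(d+2)}$.

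This premise has been established only under additional structure. The exponent $d+2$ is known for vector means and regular scalar properties [5, 7], and for regular multilevel properties [6]. These results measure error with an identification function and use a grid of reports on which that function can always be made small. A continuous elicitable property comes with no such function or grid. To our knowledge, the only general route for $d\ge2$ has been to calibrate the full distribution first.

We show that continuity and elicitability are enough, and we determine the worst-case cost up to constants in the exponent.

- Every continuous elicitable property has $(n/\epsilon)^{O(d)}$ level sets whose union is $\epsilon$-dense in the simplex (Theorem 1).
- Every such property can therefore be multicalibrated with $(n/\epsilon)^{O(d)}$ samples or rounds. For fixed $n$ and $d$, the rate is $\widetilde O(\epsilon^{-(d+2)})$ (Theorem 2). No constant depends on the property.
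- For $d\ge2$, the bound $\epsilon^{-(d+2)}$ fails uniformly in $n$. Lipschitz properties can require $n^{\Omega(d)}$ samples at accuracy $1/\mathrm{polylog}(n)$ (Theorem 3).
- Estimating a $K$-Lipschitz elicitable property takes only $O(K^2d/\epsilon^2)$ samples, whatever the number of classes (Theorem 4).

Section 3 develops the geometry of level sets. Section 4 applies it to calibration, first for continuous properties and then for discrete decisions. Longer proofs are in Appendix A.

## 2 Background and related work

Features lie in $\mathcal X$ and labels in $\mathcal Y=[n]$, with $n\ge2$. Let $\Delta$ be the simplex of label distributions and $e_y$ the point mass at $y$. Write $\mathrm{TV}(p,q)=\frac12\sum_y|p_y-q_y|$ and $\mathrm{dist}(p,F)=\inf_{q\in F}\mathrm{TV}(p,q)$. Inequalities between vectors are coordinatewise.

### 2.1 Properties and their level sets

**Definition 1 (Elicitation, refinement).** A loss $L:\mathbb R^d\times\mathcal Y\to\mathbb R$ *elicits* $\Gamma:\Delta\to\mathbb R^d$ if $\Gamma(p)$ is the unique minimizer of $\mathbb E_{Y\sim p}L(\cdot,Y)$ for every $p$. A loss $\ell$ on a finite report set $\mathcal R$ elicits the set-valued property $\gamma(p)=\arg\min_r\mathbb E_{Y\sim p}\ell(r,Y)$. We say that $\Gamma$ *refines* $\gamma$ through the link $\psi$ if $\psi(\Gamma(p))\in\gamma(p)$ for all $p$.

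We assume neither convexity nor continuity of $L$. Each level set $F_u=\Gamma^{-1}(u)$ is an intersection of closed halfspaces with $\Delta$, so it is compact and convex.

A property is $K$-Lipschitz if $\|\Gamma(p)-\Gamma(q)\|\le K\,\mathrm{TV}(p,q)$. The norm on $\mathbb R^d$ is arbitrary unless specified. The *Lipschitz elicitation complexity* of $\gamma$ is the least dimension of a Lipschitz elicitable property refining it [1, 12].

### 2.2 Calibration of properties

Predictors $g$ take finitely many values and may randomize, independently of $Y$ given $X$. Let $\mathcal G$ be a finite family of groups $G\subseteq\mathcal X$. Write $D_{u,G}$ for the law of $Y$ given $g(X)=u$ and $X\in G$.

**Definition 2 (Calibration errors).** The *$\Gamma$-calibration error* of $g$ is
$$\mathrm{Cal}(g)=\max_{G\in\mathcal G}\sum_u\Pr[g(X)=u,\,X\in G]\;\|\Gamma(D_{u,G})-u\|.$$
If $g$ takes values in $\mathrm{im}(\Gamma)$, its *level-set error* is
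$$\mathrm{Lev}(g)=\max_{G\in\mathcal G}\sum_u\Pr[g(X)=u,\,X\in G]\;\mathrm{dist}(D_{u,G},F_u).$$

For $\mathcal G=\{\mathcal X\}$, the first error is the one used in [1]. It can be made small merely by shrinking $\Gamma$, whereas the second is unchanged by any relabeling of reports. If $\Gamma$ is $K$-Lipschitz, then
$$\mathrm{Cal}(g)\le K\,\mathrm{Lev}(g).\tag{1}$$
We prove upper bounds for $\mathrm{Lev}$ and lower bounds for $\mathrm{Cal}$.

In the *batch* setting, a learner outputs $g$ from i.i.d. samples. In the *online* setting, an adversary chooses $(x_t,y_t)$ based on earlier rounds, and the forecaster sees $x_t$ before predicting $u_t$. Errors are then computed under the empirical distribution of $(x_t,u_t,y_t)_{t\le T}$.

The closest result to ours is that of Lu et al. [6]. For regular properties identified one coordinate at a time, they control identification residuals with $O(\epsilon^{-(d+2)}+\epsilon^{-2}\log|\mathcal G|)$ samples. Their bound does not involve $n$. It assumes that every admissible distribution nearly satisfies the identification equations at some grid point. We now prove a substitute for that assumption.

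## 3 Covering the simplex with level sets

Call a finite set $S\subseteq\mathrm{im}(\Gamma)$ an *$\epsilon$-cover* if every $p\in\Delta$ has $\mathrm{dist}(p,F_u)\le\epsilon$ for some $u\in S$.

**Motivating example.** Let $v_1,\dots,v_n$ be distinct unit vectors in the plane, and set
$$\Gamma(p)=\sum_y\left(p_y-\tfrac23\right)_+v_y.$$
This property is $2$-Lipschitz. It is elicited by $L(tv_j,y)=t^2/2-t(\mathbb 1[y=j]-\frac23)$ for $t\in[0,\frac13]$, with a large constant loss at all other reports.

If $v_1$ and $v_2$ are close, then $e_1$ and $e_2$ have nearly equal reports of norm $\frac13$, but their average has report $0$. Rounding nearby reports together can thus ruin a perfectly calibrated predictor. Moreover, an $\epsilon$-cover with $\epsilon<\frac13$ needs a report on each of the $n$ rays. Covers must therefore depend on $n$, and we show that the dependence is only polynomial.

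**Theorem 1 (Covering theorem).** Let $\Gamma:\Delta\to\mathbb R^d$ be continuous and elicitable. For every $\epsilon\in(0,1]$ and every integer $m\ge1$, there is an $\epsilon$-cover of size at most
$$24\,m^n\,n^{4d+2}\,(2/\epsilon)^{d+d/m}\,\ln(4/\epsilon).$$

Taking $m=1$ gives $(n/\epsilon)^{O(d)}$. Taking $m=\lceil\log_2(2/\epsilon)\rceil$ gives $\widetilde O(\epsilon^{-d})$ for fixed $n$ and $d$.

### 3.1 Slices from the Borsuk–Ulam theorem

For $J\subseteq[n]$ with $|J|=d+1$ and $a\in\mathbb R^n_+$, define the *slice*
$$A_J(a)=\{q\in\Delta:\ q_y=a_y\text{ for all }y\notin J\}.$$

**Lemma 1.** Let $\Gamma:\Delta\to\mathbb R^d$ be continuous with convex level sets.

(a) Let $C\subseteq\Delta$ be compact and convex with $\dim C>d$, and let $c$ be in its relative interior. Then $\Gamma$ is constant on some segment through $c$ whose endpoints both lie on the relative boundary of $C$.

(b) Suppose $d\le n-1$, and let $z\in\mathbb R^n_+$ satisfy $\sum_yz_y<1$. If $F_u$ contains a point $q\ge z$, then $F_u$ meets $A_J(z)$ for some $J$ of size $d+1$.

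*Proof.* (a) For a unit vector $v$ parallel to $C$, let $b(v)$ be the point where the ray from $c$ in direction $v$ leaves $C$. Then $\Gamma\circ b$ is a continuous map from a sphere of dimension at least $d$ into $\mathbb R^d$. The Borsuk–Ulam theorem gives $v$ with $\Gamma(b(v))=\Gamma(b(-v))$. By convexity, the segment between these points lies in one level set.

(b) The set $\{q\in\Delta:q\ge z\}$ is a simplex. Take a face $C$ of least dimension that meets $F_u$. Then $F_u$ misses the relative boundary of $C$, so (a) forces $\dim C\le d$. Every such face lies in some $A_J(z)$. ∎

For linear $\Gamma$, part (b) is a classical fact about extreme points [14]. It is also akin to the feasible subspace argument for convex losses [13].

Part (b) is the only place where the proof of Theorem 1 uses the dimension of the reports. Its conclusion is trivial for slices with $|J|=n$. We may therefore replace $d$ by $\min(d,n-1)$, and we assume $d\le n-1$ for the rest of this section.

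### 3.2 Volume from elicitability

Fix an index $j_0\in J$, and measure volume on a slice in the $d$ coordinates $(q_j)_{j\in J\setminus\{j_0\}}$. For a compact set $E$ of reports, let
$$\nu_J(a,E)=\mathrm{vol}_d\{q\in A_J(a):\Gamma(q)\in E\}.$$
The next lemma limits how quickly a family of level sets can contract between two parallel slices.

**Lemma 2.** Let $\Gamma$ be continuous and elicitable. Suppose that $E$ is compact and that $F_u$ meets $A_J(b)$ for every $u\in E$. Then for all $a\in\mathbb R^n_+$ and $\delta\in(0,1)$,
$$\nu_J(\delta a+(1-\delta)b,\,E)\ \ge\ \delta^d\,\nu_J(a,E).$$

Estimates of this type are familiar from displacement interpolation [15] and from Caravenna and Daneri's work on the faces of convex functions [16]. What matters here is that the exponent is $d$ rather than $n$.

### 3.3 Algorithm from random slices

Algorithm 1 evaluates $\Gamma$ at a random point whose distribution does not depend on $\Gamma$.

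> **Algorithm 1: Sampling a report.** Input: $\eta\in(0,\frac12]$ and an integer $m\ge1$.
>
> 1. Set $\rho=\eta^{-1/m}$, $\delta=1/(4n^2\rho+1)$ and $\lambda=(1-\delta)(1+1/n)$.
> 2. Draw $i_1,\dots,i_n$ independently and uniformly from $\{0,\dots,m-1\}$. Set $\theta_y=\eta\rho^{i_y}/(2n)$.
> 3. Draw $z$ uniformly from $\prod_y[0,\theta_y]$, and draw $J$ uniformly among sets of size $d+1$.
> 4. Set $q_y=\lambda z_y$ for $y\notin J$. Draw $(q_j)_{j\in J\setminus\{j_0\}}$ uniformly from $\{s\in\mathbb R^d_+:\sum_js_j\le1\}$. Choose $q_{j_0}$ so that $\sum_yq_y=1$.
> 5. Return $\Gamma(q)$ if $q\in\Delta$, and nothing otherwise.

**Proposition 1.** Let $\Gamma$ be continuous and elicitable. For every $p\in\Delta$, Algorithm 1 returns a report $u$ with $\mathrm{dist}(p,F_u)\le\eta$ with probability at least $1/M$, where
$$M=23\,m^n\,n^{4d+1}\,\eta^{-d-d/m}.$$

For intuition, follow the level sets that pass near $p$. By Lemma 1, each reaches one of the slices $A_J(z)$. They may occupy no volume there, so we stop just short, where Lemma 2 retains a $\delta^d$ fraction of their volume. The slice at which we stop still depends slightly on $p$. The randomness of $z$ hides this dependence.

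*Proof of Theorem 1.* Let $\eta=\epsilon/2$. By the usual volume bound, $\Delta$ has an $\eta$-net in total variation of size at most $(1+1/\eta)^n$. Run Algorithm 1 independently $\lceil Mn\ln(2/\eta)\rceil$ times. A given net point is farther than $\eta$ from every sampled level set with probability at most $(\eta/2)^n$. By a union bound, the sampled reports form a $2\eta$-cover with probability at least $1-(3/4)^n$. ∎

## 4 Application to $\Gamma$-calibration

### 4.1 Calibration from a cover

Given a cover, we use the standard combination of exponential weights and minimax [19, 6].

> **Algorithm 2: Calibrating on a cover.** Input: an $\eta$-cover $S$, groups $\mathcal G$ and a horizon $T$.
>
> 1. Create an expert $k=(G,(f_u)_{u\in S})$ for every $G\in\mathcal G$ and every choice of vectors $f_u\in(\eta\mathbb Z\cap[0,1])^n$. Its payoff is
> $$c_k(x,u,y)=\mathbb 1[x\in G]\Big(f_u(y)-\max_{q\in F_u}\langle f_u,q\rangle\Big)\in[-1,1].$$
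> 2. In round $t$, obtain a distribution $w_t$ over experts from exponential weights. Let $Q_t(x)$ be a distribution on $S$ minimizing $\max_y\mathbb E_{u\sim Q_t(x),\,k\sim w_t}\,c_k(x,u,y)$.
> 3. Predict $u_t\sim Q_t(x_t)$ and observe $y_t$. Give expert $k$ the gain $\bar c_{t,k}=\mathbb E_{u\sim Q_t(x_t)}\,c_k(x_t,u,y_t)$.
> 4. In the batch setting, return the predictor $g(x)\sim\frac1T\sum_tQ_t(x)$.

**Theorem 2 (Calibration of every continuous elicitable property).** There is an absolute constant $C$ with the following property. Let $\Gamma:\Delta\to\mathbb R^d$ be continuous and elicitable, let $\epsilon,\beta\in(0,\frac12]$, and let $m\ge1$ be an integer. Both online and in batch, one can achieve $\mathrm{Lev}\le\epsilon$ with probability at least $1-\beta$ whenever
$$T\ \ge\ C^d\,m^n\,n^{4d+3}\,\epsilon^{-(d+2)-d/m}\,\ln^2(2/\epsilon)\ +\ C\,\epsilon^{-2}\ln(|\mathcal G|/\beta).$$
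If $\Gamma$ is $K$-Lipschitz, then also $\mathrm{Cal}\le K\epsilon$.

For fixed $d$, the first term is $\widetilde O(n^{4d+3}\epsilon^{-(2d+2)})$ when $m=1$. If $n$ is also fixed, it is $\widetilde O(\epsilon^{-(d+2)})$ when $m=\lceil\log_2(1/\epsilon)\rceil$.

*Proof.* Run Algorithm 2 with $\eta=\epsilon/4$ and the cover from Theorem 1. There are at most $\mathcal N=|\mathcal G|(2/\eta)^{n|S|}$ experts. By the minimax theorem,
$$\mathrm{dist}(p,F_u)=\max_{f\in[0,1]^n}\Big(\langle f,p\rangle-\max_{q\in F_u}\langle f,q\rangle\Big).\tag{2}$$
Rounding $f$ down to the grid loses at most $\eta$. Hence $\mathrm{Lev}$ exceeds the largest mean payoff of an expert by at most $\eta$.

Fix $x$ and $p\in\Delta$, and choose $u\in S$ with $\mathrm{dist}(p,F_u)\le\eta$. By (2), every expert has $\mathbb E_{y\sim p}\,c_k(x,u,y)\le\eta$. A second use of minimax shows that the value in step 2 is at most $\eta$. The regret bound for exponential weights [20, Theorem 2.2] then gives
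$$\max_k\frac1T\sum_t\bar c_{t,k}\le\eta+\sqrt{2\ln\mathcal N/T}.$$

Online, $c_k(x_t,u_t,y_t)-\bar c_{t,k}$ is a martingale difference. In batch, so is the population payoff of $k$ under $Q_t$ minus $\bar c_{t,k}$. Each lies conditionally in an interval of length $2$. The Azuma–Hoeffding inequality and a union bound give, with probability at least $1-\beta$,
$$\mathrm{Lev}\le2\eta+2\sqrt{2\ln(\mathcal N/\beta)/T}.$$
This is at most $\epsilon$ once $T\ge32\epsilon^{-2}\ln(\mathcal N/\beta)$. Substituting the bound on $|S|$ proves the first claim, and (1) proves the second. ∎

### 4.2 Calibration of discrete decisions

One predictor now serves every task that $\Gamma$ refines.

**Corollary 1.** Suppose $\mathrm{Lev}(g)\le\epsilon$. Let $\ell:\mathcal R\times\mathcal Y\to[0,1]$ elicit $\gamma$, let $\Gamma$ refine $\gamma$ through $\psi$, and put $\hat r=\psi(g(X))$. Then for every $G\in\mathcal G$ and every map $\phi:\mathcal R\to\mathcal R$,
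$$\mathbb E\big[\mathbb 1[X\in G]\,\big(\ell(\hat r,Y)-\ell(\phi(\hat r),Y)\big)\big]\le2\epsilon.$$
Let $\mathrm{Ties}=\{q:|\gamma(q)|>1\}$. If $\mathcal X\in\mathcal G$, then for every $t>0$,
$$\Pr\big[\hat r\notin\gamma(D_{Y\mid\hat r})\big]\le\Pr\big[\mathrm{dist}(D_{Y\mid\hat r},\mathrm{Ties})<t\big]+\epsilon/t.$$

*Proof.* The set $\gamma^{-1}(r)=\{q:r\in\gamma(q)\}$ is convex and contains $F_u$ whenever $\psi(u)=r$. Distance to a convex set is a convex function. Merging the reports that share a decision therefore gives
$$\sum_r\Pr[\hat r=r,\,X\in G]\ \mathrm{dist}\big(D_{Y\mid\hat r=r,\,X\in G},\,\gamma^{-1}(r)\big)\le\epsilon.$$
The regret of $r$ at $p$ is at most $2\,\mathrm{dist}(p,\gamma^{-1}(r))$, which proves the first claim. If $r\notin\gamma(p)$, a point of $\gamma^{-1}(r)$ nearest to $p$ is a tie. Markov's inequality proves the second claim. ∎

A task of Lipschitz elicitation complexity $d$ thus receives these guarantees at the cost in Theorem 2, regardless of the Lipschitz constant and the number of decisions. The discretization bound in [1] assumes that conditional laws vary smoothly with the prediction, and it contains a diameter term that persists as $\epsilon\to0$. Corollary 1 needs neither, though its margin concerns conditional laws rather than predictions.

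### 4.3 The dependence on the number of classes

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ such that, for all $d\ge2$ and $n\ge2d$, some elicitable $\Gamma:\Delta\to[0,1]^d$ is $1$-Lipschitz in the $\ell_\infty$ norm and has the following property. For every $\epsilon\le c/(d^4\ln^2n)$, there is a family of at most $1/\epsilon$ groups for which any learner achieving $\mathrm{Cal}\le\epsilon$ with probability at least $2/3$, on every data distribution, needs more than
$$\tfrac1{10}\,(n/2d)^{\lfloor d/2\rfloor}$$
samples.

Already for $d=2$, any bound independent of $n$ must therefore be at least $2^{\Omega(1/\sqrt\epsilon)}$. The hard property is a smoothed form of hierarchical classification [21], run on $\lfloor d/2\rfloor$ trees drawn in the plane. As in [5], the groups prevent the predictor from pooling features, so that a calibrated predictor must reveal hidden bits.

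Collina et al. [5] show that multicalibrating a bounded $d$-dimensional mean requires $\widetilde\Omega(\epsilon^{-(d+2)})$ samples with polynomially many groups; see also [6]. Such outcomes can be randomly rounded to the $d+1$ vertices of an enclosing simplex without changing any conditional mean. Their bound therefore applies here, and together with Theorems 2 and 3 it gives the following.

**Corollary 2.** Fix $d\ge2$. Let $N(n,\epsilon)$ be the worst-case sample complexity of achieving $\mathrm{Cal}\le\epsilon$ with probability $2/3$, over $1$-Lipschitz elicitable properties in $(\mathbb R^d,\ell_\infty)$ and families of $\mathrm{poly}(1/\epsilon)$ groups. For $n\ge2d$ and $\epsilon\le c_d/\ln^2n$,
$$\Omega\big(n^{\lfloor d/2\rfloor}\big)+\widetilde\Omega\big(\epsilon^{-(d+2)}\big)\ \le\ N(n,\epsilon)\ \le\ \widetilde O\big(n^{4d+3}\,\epsilon^{-(2d+2)}\big).$$
If $n$ is also fixed, then $N(n,\epsilon)=\widetilde\Theta(\epsilon^{-(d+2)})$.

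### 4.4 Estimating calibration error

When $N\ll n$, the empirical distribution $\hat p_N$ of $N$ i.i.d. samples from $p$ can be far from $p$. It is nevertheless close to the level set of $p$.

**Theorem 4 (Estimation without dependence on $n$).** Let $\Gamma:\Delta\to\mathbb R^d$ be continuous with convex level sets. For every $p\in\Delta$ and $N\ge1$,
$$\mathbb E\min_{q:\ \Gamma(q)=\Gamma(p)}\mathrm{KL}(\hat p_N\,\|\,q)\le\frac dN.$$
If $\Gamma$ is $K$-Lipschitz, then $\mathbb E\|\Gamma(\hat p_N)-\Gamma(p)\|^2\le K^2d/(2N)$.

For the identity property this recovers the known bound $(n-1)/N$ [22]. For smooth estimating equations, its asymptotic counterpart is Wilks' theorem for empirical likelihood [23].

**Corollary 3.** Let $\Gamma$ be $K$-Lipschitz and elicitable, let $\mathcal G=\{\mathcal X\}$, and let $g$ take $B$ values in $\mathrm{im}(\Gamma)$. The plug-in estimate of $\mathrm{Cal}(g)$ from $N$ fresh samples has expected absolute error at most $2K\sqrt{dB/N}$.

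*Proof.* Condition on the bin counts $N_u$. By Theorem 4, replacing each empirical conditional law by the true one changes the estimate by at most $\sum_u\frac{N_u}NK\sqrt{d/(2N_u)}\le K\sqrt{dB/(2N)}$ in expectation. What remains is an average of $N$ i.i.d. variables in $[0,K]$ with mean $\mathrm{Cal}(g)$. Its standard deviation is at most $K/(2\sqrt N)$. ∎

## 5 Discussion

Bounded continuous elicitation complexity makes the sample complexity of calibration polynomial in $n$ and $1/\epsilon$, with no further assumptions. For Lipschitz properties, the number of classes disappears from the cost of measuring calibration error. It remains in the cost of multicalibration as soon as $d\ge2$.

**Future work.** The exponent of $n$ lies between $\lfloor d/2\rfloor$ and $4d+3$. We obtain polynomial dependence on $n$ and the optimal exponent $d+2$ from different choices of $m$, and we have not shown that both can be attained together. Theorem 3 uses many groups, so the dependence on $n$ for online calibration with a single group remains open. Finally, Algorithm 2 is randomized, and we make no claim about its running time.

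**Broader impacts.** These results are theoretical. Since rescaling a property changes its $\Gamma$-calibration error, level-set error may be a more reliable basis for comparing models that predict different properties.

## A Omitted proofs

We use three standard facts about convex functions.

- **(F1)** A finite convex function on a polytope is upper semicontinuous [18, Theorem 10.2].
- **(F2)** A convex function is differentiable almost everywhere in the interior of its domain. Its gradient is continuous on the set where it exists [18, Theorem 25.5].
- **(F3)** If $\varphi,\varphi'$ are finite convex functions on $\mathbb R^d$ and $\Xi$ is a Borel set, then $\mathrm{vol}\,\partial(\varphi+\varphi')(\Xi)\ge\mathrm{vol}\,\partial\varphi(\Xi)+\mathrm{vol}\,\partial\varphi'(\Xi)$. This is superadditivity of the Monge–Ampère measure [17, Chapter 2].

### A.1 Proof of Lemma 2

We may assume $\nu_J(a,E)>0$, so both slices are nonempty. Define
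$$\Phi(q)=\max_u\big(-\mathbb E_{Y\sim q}L(u,Y)\big).$$
The maximum is attained exactly at $u=\Gamma(q)$. The function $\Phi$ is finite, convex and lower semicontinuous, so it is continuous by (F1).

Let $q(s,a)$ be the point of $A_J(a)$ with coordinates $s\in\mathbb R^d$ on $J\setminus\{j_0\}$. This parametrization is affine in $(s,a)$, and we use it to identify each slice with a subset of $\mathbb R^d$. We can write
$$-\mathbb E_{Y\sim q(s,a)}L(u,Y)=\langle s,\xi(u)\rangle+c(u,a),\qquad\xi(u)_j=L(u,j_0)-L(u,j).$$
The slope $\xi(u)$ does not depend on $a$.

Put $\Phi_a(s)=\Phi(q(s,a))$, and consider its conjugate
$$\varphi_a(\xi)=\max_{s\in A_J(a)}\big(\langle s,\xi\rangle-\Phi_a(s)\big).$$
This is finite and convex on $\mathbb R^d$, and $\partial\varphi_a(\xi)$ is the set of maximizers. At $\xi=\xi(u)$, the objective is at most $-c(u,a)$, with equality exactly on $F_u$. Hence
$$\partial\varphi_a(\xi(u))=F_u\cap A_J(a)\quad\text{whenever the right side is nonempty.}\tag{3}$$
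The same holds with $b$ in place of $a$.

Let $Z$ be any compact set of interior points $s$ of $A_J(a)$ at which $\Phi_a$ is differentiable and $\Gamma(q(s,a))\in E$. On $Z$ we have $\nabla\Phi_a(s)=\xi(\Gamma(q(s,a)))$. The set $\Xi=\nabla\Phi_a(Z)$ is compact by (F2), and $Z\subseteq\partial\varphi_a(\Xi)$.

Each element of $\Xi$ equals $\xi(u)$ for some $u\in E$ whose level set meets both slices. By the sum rule for subdifferentials, (3), and convexity of $F_u$,
$$\partial\big(\delta\varphi_a+(1-\delta)\varphi_b\big)(\xi(u))\ \subseteq\ F_u\cap A_J(\delta a+(1-\delta)b).$$
Now (F3) gives
$$\nu_J(\delta a+(1-\delta)b,E)\ \ge\ \mathrm{vol}\,\partial(\delta\varphi_a)(\Xi)\ \ge\ \delta^d\,\mathrm{vol}(Z).$$
By (F2) and inner regularity, $\mathrm{vol}(Z)$ can be taken arbitrarily close to $\nu_J(a,E)$. ∎

### A.2 Proof of Proposition 1

Fix $p$. We (a) choose a neighborhood of $p$ and a suitable $\theta$, (b) move along level sets, (c) remove the dependence on $p$, and (d) compute the probability.

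**(a)** Let
$$\tilde p=(1-\eta)p+\tfrac{\eta}{2n}\mathbf 1,\qquad B=\tilde p+\tfrac\eta2\Delta\subseteq\Delta,\qquad E=\Gamma(B).$$
Every $q\in B$ satisfies $q\ge(1-\eta)p$, so $\mathrm{TV}(p,q)\le\eta$. It therefore suffices to bound the probability of returning a report in the compact set $E$.

For each $y$, let $i_y\in\{0,\dots,m-1\}$ be the least index with $p_y\le\eta\rho^{i_y+1}$. It exists because $\eta\rho^m=1$. Define $\theta$ from these indices as in step 2.

If $i_y=0$, then $\theta_y=\eta/(2n)\le\tilde p_y$. If $i_y\ge1$, then $\tilde p_y\ge p_y/2>\eta\rho^{i_y}/2\ge\theta_y$. Also $q_y\le p_y+\eta\le2\eta\rho^{i_y+1}$ for $q\in B$. Thus
$$\theta\le\tilde p\le q\le4n\rho\,\theta\qquad\text{for all }q\in B.\tag{4}$$

**(b)** Fix $z$ with $0\le z\le\theta$, and let $E_J=E\cap\Gamma(A_J(z))$. Since $\sum_yz_y\le\sum_y\tilde p_y<1$, Lemma 1(b) and (4) show that the compact sets $E_J$ cover $E$.

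Draw $q$ uniformly from $B$, and let $V_J(q)=\mathrm{vol}_d(B\cap A_J(q))$. Given its coordinates outside $J$, the point $q$ is uniform on $B\cap A_J(q)$. Hence
$$1\le\sum_J\Pr[\Gamma(q)\in E_J]\le\sum_J\mathbb E_q\frac{\nu_J(q,E_J)}{V_J(q)}\le\delta^{-d}\sum_J\mathbb E_q\frac{\nu_J(\delta q+(1-\delta)z,\,E)}{V_J(q)}.\tag{5}$$
The last step applies Lemma 2 to $E_J$ and then uses $E_J\subseteq E$.

**(c)** Now let $z$ be uniform on $\prod_y[0,\theta_y]$, and fix $q\in B$. The choice of $\delta$ gives $4n\rho\delta=(1-\delta)/n$. By (4), the vector $\delta q+(1-\delta)z$ is uniform on a box with sides $(1-\delta)\theta_y$ contained in $\prod_y[0,\lambda\theta_y]$.

The vector $\lambda z$ is uniform on the larger box, and the ratio of the two volumes is $(1+1/n)^n\le e$. Therefore
$$\mathbb E_z\,\nu_J(\delta q+(1-\delta)z,\,E)\le e\,\mathbb E_z\,\nu_J(\lambda z,E).\tag{6}$$

**(d)** By Fubini's theorem, $\mathbb E_q[1/V_J(q)]$ is the volume of the projection of $B$ onto the coordinates outside $J$, divided by the volume of $B$ in the coordinates other than $j_0$. Both sets are simplices, so
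$$\mathbb E_q\frac1{V_J(q)}=\frac{(\eta/2)^{n-d-1}/(n-d-1)!}{(\eta/2)^{n-1}/(n-1)!}\le\Big(\frac{2n}\eta\Big)^d.$$
Average (5) over $z$, and use (6) and $1/\delta\le5n^2\rho$. This gives
$$\sum_J\mathbb E_z\,\nu_J(\lambda z,E)\ge\frac1e\Big(\frac\eta{10n^3\rho}\Big)^d.$$

Algorithm 1 selects our $\theta$ with probability $m^{-n}$. It selects each $J$ with probability at least $(d+1)!/n^{d+1}$. Given $z$ and $J$, it returns a report in $E$ with probability $d!\,\nu_J(\lambda z,E)$. The overall probability is thus at least
$$\frac{d!\,(d+1)!}{e\,10^d}\cdot\frac{\eta^{d+d/m}}{m^n\,n^{4d+1}}.$$
The first factor is smallest at $d=2$, where it exceeds $1/23$. ∎

### A.3 Proof of Theorem 3

Set $k=\lfloor d/2\rfloor$, $h=\lfloor\log_2(n/2k)\rfloor\ge1$, $H=h+1$ and $\alpha=1/(40k)$. We construct (a) the property, (b) the data and (c) the groups. We then show that (d) a calibrated predictor reveals hidden bits, which (e) takes many samples.

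**(a)** Take the binary tree of strings of length at most $h$, and attach one further edge below each string of length $h$. View this as a metric tree with unit edges and root $o$, and let $|v|$ be the depth of a point $v$. For $w\in\{0,1\}^h$, let $(w,0)$ denote the vertex $w$ and $(w,1)$ the tip of its extra edge.

Identify $k2^{h+1}\le n$ of the labels with the triples $(i,w,b)\in[k]\times\{0,1\}^h\times\{0,1\}$. Let $p_i(v)$ be the total probability of the labels $(i,w,b)$ for which $(w,b)$ is at or below $v$. Define
$$\mu_i(p,v)=p_i(v)-(1-2\alpha)\,p_i(o)-\frac{\alpha|v|}{kH},\qquad L_i(v,y)=-\int_{[o,v]}\mu_i(e_y,v')\,dv'.$$
Since $\mu_i$ is affine in $p$, the expected loss of $v$ is $-\int_{[o,v]}\mu_i(p,v')\,dv'$.

The function $\mu_i(p,\cdot)$ strictly decreases along downward paths. It cannot be positive at two incomparable points, because each would carry more than half of $p_i(o)$. Its positive set is therefore an initial segment of one path. The lower end $t_i(p)$ of this segment, taken to be $o$ if the segment is empty, uniquely minimizes the expected loss.

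We have $|\mu_i(p,v)-\mu_i(q,v)|\le\mathrm{TV}(p,q)$. Put $\zeta=kH\,\mathrm{TV}(p,q)/\alpha$. If $\mu_i(p,v)>0$ and $|v|\ge\zeta$, then $\mu_i(q,\cdot)$ is positive at the point $\zeta$ above $v$. The same holds with $p$ and $q$ exchanged. Hence $t_i(p)$ and $t_i(q)$ are within $2\zeta$ in the tree.

Draw the tree in the plane by $\iota(v)=(|v|,\iota_2(v))$. Here $\iota_2(w)=\sum_jw_j3^{-j}$ on strings, extended linearly along edges and constant along the extra edges. The map $\iota$ is injective and $1$-Lipschitz into $\ell_\infty$. Let $\sigma=\alpha/(2kH)$ and
$$\Gamma(p)=\sigma\,\big(\iota(t_1(p)),\dots,\iota(t_k(p))\big)\in[0,1]^{2k},$$
with a zero appended if $d$ is odd. This property is $1$-Lipschitz. It is elicited by $\sum_iL_i$, with a large constant loss at reports outside the product of the drawn trees.

**(b)** Let $X$ be uniform on $\mathcal X=(\{0,1\}^h)^k$. For a hidden function $b:\mathcal X\to\{0,1\}$, let $Y=(I,X_I,b(X))$, where $I$ is independent and uniform on $[k]$.

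A distribution $\pi$ on $\mathcal X$ induces a label distribution $p$ with $p_i(o)=1/k$. Call $kp_i(v)$ the *mass* of $v$ in tree $i$, and write $\tau_i(\pi)=|t_i(p)|$. The definition of $\mu_i$ gives three facts.

1. If some vertex of depth $j$ has mass at least $1-\alpha$ in tree $i$, then $\tau_i(\pi)\ge j$.
2. If every vertex of depth $j$ has mass at most $1-2\alpha$ in tree $i$, then $\tau_i(\pi)\le j-1$.
3. If $\pi(x)\ge1-\alpha$, then $\tau_1(\pi)=h+b(x)$. This follows from facts 1 and 2.

**(c)** Consider $kh+1$ statistics $s(x)$: the first $j$ bits of $x_i$, for $i\in[k]$ and $j\in[h]$, and $x$ itself. Their values are binary strings of length at most $kh$.

Let $W=16/\alpha$ and $R=6W(kh+1)$. There are maps $\phi_1,\dots,\phi_R$ from these strings to $[W]$ such that any two distinct strings collide under at most $2R/W$ of them. Indeed, for uniformly random maps, a Chernoff bound gives failure probability at most $e^{-R/(3W)}$ for each of fewer than $2^{2kh+2}$ pairs.

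The groups are $\mathcal X$ and the sets
$$G_{s,r,a}=\{x:\phi_r(s(x))=a\},\qquad r\in[R],\ a\in[W].$$
There are $O(k^4h^2)$ of them, which is at most $1/\epsilon$ when $c$ is small.

Suppose $\pi(s=w)\ge\frac14$. On average over $r$, the other strings colliding with $w$ have probability at most $2/W$. For at least half of the indices $r$, they therefore have probability at most $4/W=\alpha/4$. For these indices, the group $G=G_{s,r,\phi_r(w)}$ satisfies
$$\pi(G)\ge\tfrac14,\qquad\pi(s=w\mid G)\ge1-\alpha.$$
We say that such a group *isolates* $w$.

**(d)** Suppose $\mathrm{Cal}(g)\le\epsilon$. Let $\pi_u$ be the law of $X$ given $g(X)=u$, and define
$$\mathrm{err}_G(u)=\pi_u(G)\,\|\Gamma(D_{u,G})-u\|_\infty.$$
Then $\mathbb E\,\mathrm{err}_G(g(X))\le\epsilon$ for every group.

Let $\hat\tau_i=u_{2i-1}/\sigma$ be the predicted depth in tree $i$, and put $\hat b(u)=\mathbb 1[\hat\tau_1>h+\frac12]$. Call $u$ *good* if some $x$ has $\pi_u(x)\ge0.95$ and $b(x)=\hat b(u)$. We claim that every other $u$ satisfies
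$$\mathrm{err}_{\mathcal X}(u)+\frac1R\sum_{s,r,a}\mathrm{err}_{G_{s,r,a}}(u)\ge\frac\sigma{16}.\tag{7}$$

First suppose that, under $\pi_u$, every vertex of depth $h$ in some tree $i$ has mass at most $1-2\alpha$. Let $j\ge1$ be the least depth at which this holds. Then $\tau_i(\pi_u)\le j-1$ by fact 2. By minimality of $j$, some string $w$ of length $j$ has mass above $(1-2\alpha)/2\ge\frac14$.

If $\hat\tau_i\ge j-\frac12$, then $\mathrm{err}_{\mathcal X}(u)\ge\sigma/2$. Otherwise, fact 1 shows that each of the at least $R/2$ groups isolating $w$ has $\mathrm{err}_G(u)\ge\sigma/8$. Either way, (7) holds.

In the remaining case, every tree has a vertex of depth $h$ with mass above $1-2\alpha$. By a union bound, some $x$ has $\pi_u(x)\ge1-2\alpha k=0.95$. Since $u$ is not good, $b(x)\ne\hat b(u)$. By fact 3, each group isolating $x$ has $\mathrm{err}_G(u)\ge\sigma/8$, and (7) holds again.

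Taking expectations in (7) gives
$$\Pr[g(X)\text{ is not good}]\le\frac{16\epsilon}\sigma\big(1+(kh+1)W\big)=O(k^4h^2\epsilon).$$
This is at most $0.05$ when $c$ is small. Consequently $\Pr[\hat b(g(X))\ne b(X)]\le0.1$.

**(e)** Draw $b$ uniformly at random, and suppose the learner uses at most $|\mathcal X|/10$ samples. A fresh $X$ is absent from the sample with probability at least $0.9$, and then $b(X)$ is a fair bit independent of the prediction. The expected error of $\hat b\circ g$ is thus at least $0.45$.

If the learner succeeded with probability at least $2/3$ for every $b$, part (d) would bound this error by $\frac23(0.1)+\frac13=0.4$. This is a contradiction. Finally, $|\mathcal X|=2^{hk}>(n/4k)^k\ge(n/2d)^k$. ∎

### A.4 Proof of Theorem 4

Let $F=F_{\Gamma(p)}$. For distributions $x$ supported on $\mathrm{supp}(p)$, define
$$\Psi(x)=\min_{q\in F}\mathrm{KL}(x\,\|\,q).$$
The minimum is attained, and $0\le\Psi(x)\le\mathrm{KL}(x\|p)<\infty$. Joint convexity of $\mathrm{KL}$ makes $\Psi$ convex. Set
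$$a_m=\mathbb E\,\Psi\Big(\sum_{i\le m}w_ie_{y_i}\Big),$$
where the $y_i$ are i.i.d. from $p$ and $w$ is independent and uniform on the simplex in $\mathbb R^m$.

Jensen's inequality gives $\mathbb E\Psi(\hat p_N)\le a_N$. Bounding $\mathrm{KL}$ by the $\chi^2$ divergence gives $a_m\le n\,\mathbb E\sum_iw_i^2=2n/(m+1)$, which tends to $0$. It therefore suffices to prove
$$a_{m-1}-a_m\le\frac d{m(m-1)}\qquad(m\ge2)\tag{8}$$
and sum over $m>N$. We bound (a) the size and (b) the rank of a Hessian, and then (c) merge pairs of samples, as in Kingman's coalescent [24].

**(a)** Fix the labels. Put $x=\sum_iw_ie_{y_i}$ and $f(w)=\Psi(x)$. Then $f$ is convex, while
$$f(w)-\sum_iw_i\ln w_i=\Big(\sum_yx_y\ln x_y-\sum_iw_i\ln w_i\Big)+\min_{q\in F}\Big(-\sum_yx_y\ln q_y\Big)$$
is concave. Indeed, the first term is a conditional entropy and the second is a minimum of linear functions.

Applying (F1) to both statements shows that $f$ is continuous on the closed simplex. In the interior, $f$ is convex and locally semiconcave, so its gradient is locally Lipschitz. At almost every $w$, its Hessian $Q$ therefore exists and satisfies
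$$0\le Q(v)\le\sum_iv_i^2/w_i\qquad\text{whenever }\textstyle\sum_iv_i=0.$$

**(b)** Fix such an interior $w$, and let $q$ attain $\Psi(x)$. Then $q$ is positive on $\mathrm{supp}(x)$. Let $U$ be the space of sum-zero vectors supported on $\mathrm{supp}(x)$, and define
$$U_0=\{v\in U:\ q\pm tv\in F\text{ for some }t>0\}.$$
Convexity of $F$ makes $U_0$ a subspace. Its codimension in $U$ is at most $d$. Otherwise some $(d+1)$-dimensional subspace $U'\subseteq U$ would meet it only at $0$, contradicting Lemma 1(a) for a small ball around $q$ in $q+U'$.

For $v\in U_0$, put $v'_y=x_yv_y/q_y$ on $\mathrm{supp}(x)$ and $v'_y=0$ elsewhere. Optimality of $q$ in the directions $\pm v$ gives $\sum_yv'_y=0$. Thus $v\mapsto v'$ is an injective linear map into $U$. For small $|t|$,
$$\Psi(x+tv')\le\mathrm{KL}(x+tv'\,\|\,q+tv)=\sum_{y\in\mathrm{supp}(x)}(x_y+tv'_y)\ln\frac{x_y}{q_y}.$$
The right side is affine in $t$, and equality holds at $t=0$. Since $\Psi$ is convex, it is locally affine in the direction $v'$. The weight directions that map to such vectors $v'$ form a subspace of codimension at most $d$, and $Q$ vanishes on it. Hence $Q$ has rank at most $d$.

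Diagonalize $Q$ in the inner product $\langle v,\omega\rangle_w=\sum_iv_i\omega_i/w_i$. By (a), its eigenvalues lie in $[0,1]$. Every sum-zero unit vector $\omega$ satisfies $\sum_{i<j}w_iw_j(\omega_i/w_i-\omega_j/w_j)^2=1$. Writing $\mathbf e_i$ for the coordinate vectors of $\mathbb R^m$, we obtain
$$\sum_{i<j}w_iw_j\,Q(\mathbf e_i-\mathbf e_j)\le d.\tag{9}$$

**(c)** Fix $i<j$ and condition on the other weights. Then $t=w_i/(w_i+w_j)$ is uniform on $[0,1]$. Write $\phi(t)$ for $f$ along this segment. The $(i,j)$ term in (9) equals $t(1-t)\phi''(t)$. Integration by parts gives
$$\int_0^1t(1-t)\phi''(t)\,dt=\phi(0)+\phi(1)-2\int_0^1\phi(t)\,dt.$$
The boundary terms $t(1-t)\phi'(t)$ vanish because $\phi$ is convex and continuous on $[0,1]$.

At either endpoint, the remaining $m-1$ weights have the Dirichlet$(2,1,\dots,1)$ law. Averaging this law over permutations gives the uniform law. Since the labels are i.i.d., we have $\mathbb E\phi(0)=\mathbb E\phi(1)=a_{m-1}$. Each of the $\binom m2$ terms in (9) therefore has expectation $2(a_{m-1}-a_m)$, which proves (8).

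Finally, Pinsker's inequality gives $\|\Gamma(\hat p_N)-\Gamma(p)\|^2\le K^2\,\Psi(\hat p_N)/2$ when $\Gamma$ is $K$-Lipschitz. ∎
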